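\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{tm}{Theorem}
\newtheorem{prop}[tm]{Proposition}
\newtheorem{lm}[tm]{Lemma}

\begin{document}

\title{Large deviations at the transition for weakly dependent stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sums $S_n$ of i.i.d.\ random variables with $\log\p(X\ge x)\sim-qx^{1-\ep}$, Brosset, Klein, Lagnoux and Petit found the rate function at the scale $n^{1/(1+\ep)}$, which separates the Gaussian range from the maximal jump range. We extend their formula to stationary sequences that satisfy the central limit theorem, with convergence of the variance, and whose dependence at lag $k$ is of order at most $\exp(-ck^\gamma)$, with $\gamma>(1-\ep)/(1+\ep)$. Under a rough two-sided tail bound, the formula holds if and only if $\log\p(S_n\ge n^\beta)\sim-qn^{\beta(1-\ep)}$ for one exponent $\beta$ in an explicit interval. The condition on $\gamma$ is optimal. When $\gamma>(1-\ep)/(2\ep)$, a bound on the right tail suffices, and the independent case is recovered. We verify the assumptions for sequences that are well approximated by finitely dependent ones and for logarithmic observables of the doubling map.
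\end{abstract}

\section{Introduction}\label{sec:intro}

The study of large deviations for stretched exponential summands goes back to A.V.~Nagaev \cite{Nagaev}. He obtained exact asymptotics for sums of independent and identically distributed (i.i.d.) random variables with density equivalent to $e^{-|x|^{1-\ep}}$, where $\ep\in(0,1)$. Wider classes of regular tails were treated by Rozovskii \cite{Rozovskii} and by Borovkov and Mogul'skii \cite{BM}. Brosset, Klein, Lagnoux and Petit \cite{BKLP} worked at the logarithmic scale, assuming on the right tail only that $\log\p(X\ge x)\sim-qx^{1-\ep}$. Deviations of the sum are Gaussian below $n^{1/(1+\ep)}$ and are due to one jump above this scale. Their main theorem gives the rate function at the transition, as the cheapest way of sharing the deviation between these two mechanisms. Triangular arrays were then considered in \cite{KLP}, and random vectors in \cite{GPT}. In all these works the summands are independent.

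\medskip

The purpose of this article is to remove independence. Throughout, $(X_i)_{i\in\Z}$ is a strictly stationary sequence of centered real random variables, and $S_n=X_1+\dots+X_n$. We make two standing assumptions.
\begin{itemize}
\item[\textbf{(H1)}] There are $\gamma,c_1,C_1>0$ such that, for all $n,k\ge1$ and all $F,G\colon\R^n\to[0,1]$ that are $1$-Lipschitz for the $\ell^1$ norm,
\[
\bigl|\mathrm{Cov}\bigl(F(X_1,\dots,X_n),\,G(X_{n+k+1},\dots,X_{2n+k})\bigr)\bigr|\le C_1n\,e^{-c_1k^\gamma}.
\]
\item[\textbf{(H2)}] $\E[S_n^2]/n\to\sigma^2\in(0,\infty)$, and $S_n/\sqrt n$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{itemize}
Assumption (H1) is a weak dependence condition in the sense of Doukhan and Louhichi \cite{DL}. It holds if the strong mixing coefficients are $O(e^{-c_1k^\gamma})$. In that case (H2) follows from a moment of order larger than $2$, provided that the limiting variance is positive \cite{Ibragimov}. Assumption (H1) also covers sequences that are not strongly mixing, such as observables of the doubling map.

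Under dependence, a jump is a cluster of large values, whose length may grow with its size. Hence neither $q$ nor $\ep$ can be read from the law of $X_1$. We read them instead from one sequence of probabilities in the maximal jump range, typically $\p(S_n\ge n)$. Our main result says that this information and the variance $\sigma^2$ determine the transition, and that the rate function is the same as in the independent case.

\medskip

The two sides of the transition have been studied separately for dependent sequences. On the Gaussian side, Merlev\`ede, Peligrad and Rio \cite{MPR} proved a Bernstein inequality and a moderate deviation principle under stretched exponential tails and mixing rates; see also \cite{CDM} for dynamical systems. On the other side, Mikosch and Rodionov \cite{MR} obtained precise large deviations for $m$-dependent subexponential sequences, under conditions that Weibull tails do not satisfy. Large deviations at scale $n$ with a sublinear speed are known for additive functionals of reflected random walks \cite{BBRZ} and of some diffusions \cite{BBLZ}. The transition itself has been derived by non-rigorous methods for several correlated models in physics, in particular by Smith \cite{Smith} for powers of the Ornstein--Uhlenbeck process and by Defaveri and Smith \cite{DS} for a logarithmic observable of chaotic systems. The rate function of the independent case appears in both. We know of no earlier theorem giving it under a mixing or weak dependence condition.

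Section \ref{sec:main} contains the statements. Section \ref{sec:prelim} collects the tools. The main one is an insertion inequality (Proposition \ref{prop:insertion}), which allows a long stretch of the sequence to be inserted in the middle of a rare event. The main theorem is proved in Section \ref{sec:proof}. Its optimality and its two applications are proved in Section \ref{sec:other}.

\section{Main results}\label{sec:main}

Fix $\ep\in(0,1)$. For $q>0$ and $C>0$, let
\[
J(C)=\inf_{0\le t\le1}\Bigl\{\frac{q(1-t)^{1-\ep}}{C^{1+\ep}}+\frac{t^2}{2\sigma^2}\Bigr\}.
\]
We say that the \emph{transition formula} holds with constant $q$ if
\begin{equation}\label{eq:transition}
\lim_{n\to\infty}\frac{n}{x_n^2}\log\p(S_n\ge x_n)=-J(C)\qquad\text{for all $C>0$ and $x_n=Cn^{1/(1+\ep)}$.}
\end{equation}
We first recall the known result.

\begin{tm}[Independent case, {\cite[Theorem 3]{BKLP}}]\label{tm:iid}
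Suppose that the $X_i$ are i.i.d., have a finite moment of some order larger than $2$, and satisfy $\log\p(X_1\ge x)\sim-qx^{1-\ep}$. Then \eqref{eq:transition} holds.
\end{tm}

In the dependent case we fix an exponent $\beta$ and assume one of the following rough bounds. The second one does not involve the left tail.
\begin{itemize}
\item[\textbf{(A)}] $\dfrac1{1+\ep}<\beta<\dfrac{\gamma}{1-\ep}$, and $\displaystyle\limsup_{n\to\infty}n^{-\beta(1-\ep)}\log\p(|S_n|\ge n^\beta)<0$.
\item[\textbf{(B)}] $\dfrac1{1+\ep}<\beta<\dfrac{\gamma}{(1+\gamma)(1-\ep)}$, and there are $c_0,C_0>0$ such that
\begin{equation}\label{eq:rough}
\p(S_m\ge x)\le C_0e^{-c_0x^{1-\ep}}\qquad\text{for all $m\ge1$ and $x\ge m^\beta$.}
\end{equation}
\end{itemize}
The interval for $\beta$ is nonempty when $\gamma>(1-\ep)/(1+\ep)$ in (A), and when $\gamma>(1-\ep)/(2\ep)$ in (B).

\begin{tm}[Transition under weak dependence]\label{tm:main}
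Assume \textup{(H1)}, \textup{(H2)}, and either \textup{(A)} or \textup{(B)}. For $q\in(0,\infty)$, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $\log\p(S_n\ge n^\beta)\sim-qn^{\beta(1-\ep)}$.
\item[\textup{(ii)}] The transition formula \eqref{eq:transition} holds with constant $q$.
\item[\textup{(iii)}] For every sequence such that $n^{1/2}\ll x_n=O(n^\beta)$,
\[
\log\p(S_n\ge x_n)\sim-\inf_{0\le y\le x_n}\Bigl\{qy^{1-\ep}+\frac{(x_n-y)^2}{2\sigma^2n}\Bigr\}.
\]
\end{itemize}
\end{tm}

Theorem \ref{tm:main} contains Theorem \ref{tm:iid}, with a finite variance in place of the higher moment. Indeed, i.i.d.\ variables satisfy (H1) for every $\gamma$, so we may take $\beta=1$ in (B). The bound \eqref{eq:rough} and the upper bound in (i) follow from Lemma \ref{lm:indep} below. The lower bound in (i) follows from $\p(S_n\ge n)\ge\p(X_1\ge n)\p(S_{n-1}\ge0)$.

If the dependence decays exponentially, then $\beta=1$ is allowed in (A) for every $\ep$. For such a sequence satisfying (H2), the transition formula therefore follows from two estimates at the scale of the law of large numbers:
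\[
\log\p(S_n\ge n)\sim-qn^{1-\ep}\qquad\text{and}\qquad\p(S_n\le-n)=O\bigl(e^{-cn^{1-\ep}}\bigr)\text{ for some $c>0$.}
\]

The speed of the deviations at the transition is $n^{(1-\ep)/(1+\ep)}$. The condition on $\gamma$ in (A) thus says that the dependence at lags of order $n$ is negligible at that speed. The next theorem shows that it cannot be relaxed. We do not know whether the stronger condition in (B) is necessary when the left tail is heavy.

\begin{tm}[Optimality]\label{tm:sharp}
Let $\gamma_0=(1-\ep)/(1+\ep)$. There is a stationary sequence satisfying \textup{(H2)}, with strong mixing coefficients $O(e^{-k^{\gamma_0}/2})$, such that
\[
\log\p(\pm S_n\ge x_n)\sim-x_n^{1-\ep}\qquad\text{whenever $x_n\gg n^{1/(1+\ep)}$,}
\]
and for which \eqref{eq:transition} fails with $q=1$.
\end{tm}

We now give two situations in which the assumptions can be verified and $q$ identified. Call a sequence $r$-dependent if its restrictions to $\{i\le j\}$ and $\{i>j+r\}$ are independent for every $j$. Let
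\[
\|Y\|_*=\sup_{u\ge2}u^{-1/(1-\ep)}\|Y\|_{L^u},
\]
which is finite if and only if $\E[e^{a|Y|^{1-\ep}}]<\infty$ for some $a>0$. We say that $X$ is \emph{approximable at rate $\gamma$} if there are centered sequences $X^{(0)}=0,X^{(1)},X^{(2)},\dots$, jointly stationary with $X$, such that the pair $(X^{(r-1)},X^{(r)})$ is $r$-dependent for each $r\ge1$ and, for some $c_2,C_2>0$,
\begin{equation}\label{eq:approx}
\|X_0-X_0^{(r)}\|_*\le C_2e^{-c_2r^\gamma}\qquad\text{for all $r\ge0$.}
\end{equation}
A finitely dependent sequence with $\|X_0\|_*<\infty$ is approximable at every rate. For a function of an i.i.d.\ sequence, the natural choice of $X^{(r)}$ is a conditional expectation given a finite window.

\begin{tm}[Approximable sequences]\label{tm:approx}
Let $X$ be approximable at a rate $\gamma>(1-\ep)/(1+\ep)$. Then $\sigma^2=\lim\E[S_n^2]/n$ exists. Assume that $\sigma^2>0$, that $\log\p(S_k\ge x)\sim-q_kx^{1-\ep}$ as $x\to\infty$ for each fixed $k$, and that $q=\liminf_kq_k$ is finite. Then $q>0$ and \eqref{eq:transition} holds with constant $q$.
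\end{tm}

In the second application the clusters have unbounded length, and $1-\ep$ is not the tail exponent of $X_1$. For $s=1$ the summands are centered exponential variables, and the transition occurs at $n^{2/3}$, the scale found in \cite{DS}.

\begin{tm}[Doubling map]\label{tm:doubling}
Let $s>0$, let $U$ be uniform on $(0,1)$, and let $X_i=|\log(2^{i-1}U\bmod1)|^s-\Gamma(s+1)$ for $i\ge1$. Then $\sigma^2=\lim\E[S_n^2]/n$ exists and is positive, and \eqref{eq:transition} holds with
\[
\ep=\frac{s}{s+1}\qquad\text{and}\qquad q=\bigl((s+1)\log2\bigr)^{1/(s+1)}.
\]
\end{tm}

\section{Preliminary results}\label{sec:prelim}

We start with a classical bound for independent variables (compare \cite[Section 5]{BKLP} and \cite{FGL}).

\begin{lm}\label{lm:indep}
Let $a>0$, and let $Z_1,\dots,Z_k$ be independent and centered, with $\sum_j\E[Z_j^2\exp(a(Z_j)_+^{1-\ep})]\le B$. Then, for all $x>0$,
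\[
\p(Z_1+\dots+Z_k\ge x)\le e^{-ax^{1-\ep}}\bigl(Bx^{-2}+e^{a^2Bx^{-2\ep}/2}\bigr).
\]
If $B=O(x^{1/\beta})$ with $\beta>1/(1+\ep)$, the right side is $e^{-(a+o(1))x^{1-\ep}}$ as $x\to\infty$.
\end{lm}

\begin{proof}
By Markov's inequality, the first term bounds $\sum_j\p(Z_j>x)$. Let $\lambda=ax^{-\ep}$. Then $\lambda(Z_j\wedge x)\le a(Z_j)_+^{1-\ep}$. Since $e^u\le1+u+u^2e^{u_+}/2$, we get $\prod_j\E[e^{\lambda(Z_j\wedge x)}]\le e^{\lambda^2B/2}$. The exponential Chebyshev inequality gives the second term.
\end{proof}

\subsection{Decoupling}

In the rest of this section we assume (H1), fix integers $1\le g\le n$, and put
\[
\omega=e^{-c_1g^\gamma/4},\qquad\alpha=C_1n\,e^{-c_1g^\gamma/2}.
\]
We suppose that $n\omega\le1$ and $\alpha\le1$. In Section \ref{sec:proof}, $n$ is always at most a power of $g$, so that $n\omega$ and $n\sqrt\alpha$ are $O(e^{-c_1g^\gamma/5})$.

Let $\tilde X_i=X_i+\omega V_i$, where the $V_i$ are i.i.d., uniform on $[0,1]$, and independent of $X$. Replacing $X$ by $\tilde X$ increases a sum over a subset of $[1,n]$ by at most $n\omega$. An event or a random variable is \emph{carried by} an interval $I$ if it is measurable with respect to $(\tilde X_i)_{i\in I}$. Two disjoint subintervals of $[1,n]$ are \emph{separated} if at least $g$ integers lie between them. The second part of the next lemma is an elementary substitute for Bradley's coupling \cite{Bradley}.

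\begin{lm}\label{lm:decoupling}
If the events $E$ and $E'$ are carried by separated intervals, then
\begin{equation}\label{eq:mix}
|\p(E\cap E')-\p(E)\p(E')|\le\alpha.
\end{equation}
If $Z_1,\dots,Z_k$ are real variables carried by pairwise separated intervals, and $Z_1^*,\dots,Z_k^*$ are independent with the same marginal laws, then, for all $t\in\R$,
\begin{equation}\label{eq:decoupling}
\p(Z_1+\dots+Z_k\ge t)\le\p(Z_1^*+\dots+Z_k^*\ge t)+3k\sqrt\alpha.
\end{equation}
\end{lm}

\begin{proof}
Given $X$, the events $E$ and $E'$ are independent. Their conditional probabilities are $\omega^{-1}$-Lipschitz functions of the corresponding coordinates of $X$, for the $\ell^1$ norm. So \eqref{eq:mix} follows from (H1).

It is enough to prove \eqref{eq:decoupling} with strict inequalities inside the probabilities. Consider first two variables $W$ and $Z$. The function $\varphi(z)=\p(W>t-z)$ is nondecreasing. Let $r=\lceil\alpha^{-1/2}\rceil$, and split $\R$ into at most $r$ intervals $\Delta_i$, on each of which $\varphi$ varies by at most $1/r$. By \eqref{eq:mix},
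\[
\p(W+Z>t,\ Z\in\Delta_i)\le\p(W>t-\sup\Delta_i,\ Z\in\Delta_i)\le\p(Z\in\Delta_i)\sup_{\Delta_i}\varphi+\alpha.
\]
Summing over $i$ gives $\p(W+Z>t)\le\E[\varphi(Z)]+3\sqrt\alpha$. In general, order the intervals from left to right and apply this to $W=Z_1+\dots+Z_{k-1}$ and $Z=Z_k$. Then condition on $Z_k^*$ and use induction.
\end{proof}

For $g\le m\le n$, split $[1,m]$ into $N=\lfloor m/g\rfloor$ consecutive \emph{cells}. All have length $g$, except the last one, whose length is in $[g,2g)$. For $K\ge2$ and $1\le k\le K$, let $T_k$ be the sum of the $X_i$ over the cells whose number is not congruent to $k$ modulo $K$. As in Hoeffding's averaging argument \cite{Hoeffding}, we write
\begin{equation}\label{eq:average}
\Bigl(1-\frac1K\Bigr)S_m=\frac1K\sum_{k=1}^KT_k.
\end{equation}
Each $T_k$ is a sum over pairwise separated \emph{blocks}, with lengths in $[g,Kg]$. Let $T_k^*$ be the sum of independent copies of these block sums. Lemma \ref{lm:decoupling} gives
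\begin{equation}\label{eq:blocks}
\p(T_k\ge t)\le\p(T_k^*\ge t-n\omega)+3n\sqrt\alpha\qquad(t\in\R).
\end{equation}

\subsection{An insertion inequality}

For lower bounds we must control the sums over the gaps between blocks. These gaps are adjacent to rare events, and a jump could be cancelled in them. A union bound is too weak for this purpose. We use instead the induction that underlies the Lov\'asz local lemma \cite{EL}.

\begin{lm}\label{lm:chain}
Split $[1,n]$ into consecutive intervals
\[
A,\ A',\ G_0,\ B_1,\ G_1,\ \dots,\ B_K,\ G_K,\ D',\ D,
\]
all of length at least $g$, except $A$ and $D$, which are arbitrary and may be empty. Let $p\in(0,1]$. Consider
\begin{itemize}
\item events $L'\subset L$, carried by $A\cup A'$ and $A$ respectively, with $\p(L')\ge p\,\p(L)$;
\item events $R'\subset R$, carried by $D'\cup D$ and $D$ respectively, with $\p(R')\ge p\,\p(R)$;
\item events $E_k$ carried by $B_k$ with $\p(E_k)\ge p$, and $F_k$ carried by $G_k$ with $\p(F_k)\le p^2/8$.
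\end{itemize}
Then
\[
\p\Bigl(L'\cap R'\cap\bigcap_{k=1}^KE_k\cap\bigcap_{k=0}^KF_k^c\Bigr)\ge(p/2)^{K+2}\,\p(L)\p(R)-6\alpha.
\]
\end{lm}

\begin{proof}
We may assume that the right side is positive. Let $\Omega_{-1}=L$, $\Omega_0=L'$, $\Omega_k=\Omega_{k-1}\cap F_{k-1}^c\cap E_k$, and $P_k=\p(\Omega_k)$. We claim that $P_k\ge(p/2)P_{k-1}$ for $0\le k\le K$. This holds for $k=0$. If it holds up to $k-1$, then by \eqref{eq:mix}
\begin{align*}
P_k&\ge\p(\Omega_{k-1}\cap E_k)-\p(\Omega_{k-2}\cap F_{k-1})\\
&\ge pP_{k-1}-\frac{p^2}8P_{k-2}-2\alpha\ \ge\ \frac{3p}4P_{k-1}-2\alpha.
\end{align*}
Moreover $(p/4)P_{k-1}\ge\frac12(p/2)^{k+1}\p(L)\ge3\alpha$, which proves the claim. In the same way,
\begin{align*}
\p(\Omega_K\cap F_K^c\cap R')&\ge\p(\Omega_K\cap R')-\p(\Omega_{K-1}\cap F_K\cap R)\\
&\ge\Bigl(pP_K-\frac{p^2}8P_{K-1}\Bigr)\p(R)-3\alpha\ \ge\ \frac{3p}4P_K\,\p(R)-3\alpha.
\end{align*}
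We conclude with $P_K\ge(p/2)^{K+1}\p(L)$.
\end{proof}

\begin{prop}[Insertion inequality]\label{prop:insertion}
Let $g\le m\le n$, $K\ge1$, $d>0$, $z\in\R$ and $0<p\le2^{-8}$. Put $k_-=(n-m-(K+3)g)/K-1$. Assume that $k_-\ge g$, and that
\begin{equation}\label{eq:hypins}
\max_{g\le k\le2g}\p(|S_k|>d-1)\le\frac{p^2}8\qquad\text{and}\qquad\min_{k_-\le k\le n/K}\p(S_k\ge z)\ge p.
\end{equation}
Let $\zeta=Kz-(K+4)d-2$. Then
\begin{equation}\label{eq:ins0}
\p(S_n\ge\zeta)\ge(p/2)^{K+2}-6\alpha.
\end{equation}
Moreover, for all $y\ge d$ and $H\ge1$,
\begin{equation}\label{eq:ins}
\p(S_n\ge y+\zeta)\ge(p/2)^{K+2}\,\frac{\p(S_m\ge y)-\rho}{4mH}-7\alpha,
\end{equation}
where $\rho=4p^{\lfloor m/g\rfloor/8}+6m\sqrt\alpha+2m\max_{k\le m}\p(S_k>H-1)$.
\end{prop}

\begin{proof}
In this proof, sums over intervals are sums of the $\tilde X_i$. We apply Lemma \ref{lm:chain} with gaps $G_k$ of length $g$ and with intervals $B_k$ whose lengths differ by at most one. Let $E_k$ be the event that the sum over $B_k$ is at least $z$, and $F_k$ the event that the sum over $G_k$ is less than $-d$.

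For \eqref{eq:ins0}, take $A$ and $D$ empty, $L$ and $R$ sure, and $A'$ and $D'$ of length $g$. Let $L'$ and $R'$ be the events that the sums over $A'$ and $D'$ are at least $-d$. The lengths of the $B_k$ lie in $[k_-,n/K]$, so the lemma gives \eqref{eq:ins0}.

For \eqref{eq:ins}, we look for a cell at which the event $\{S_m\ge y\}$ can be cut. Let $Y_1,\dots,Y_N$ be the sums over the cells of $[1,m]$, and define
\[
L_j=\bigl\{\p(Y_j\ge-d\mid Y_i,\ i<j)\ge p\bigr\},\qquad R_j=\bigl\{\p(Y_j\ge-d\mid Y_i,\ i>j)\ge p\bigr\}.
\]
Call $j$ a \emph{cut point} if $|Y_j|\le d$ and both $L_j$ and $R_j$ occur. If there is no cut point, then one of the following four conditions holds for at least $N/4$ indices $j$:
\begin{gather*}
\text{$j$ is even and $|Y_j|>d$;}\qquad\text{$j$ is odd and $|Y_j|>d$;}\\
\text{$Y_j\ge-d$ and $L_j$ fails;}\qquad\text{$Y_j\ge-d$ and $R_j$ fails.}
\end{gather*}
Given $(Y_i)_{i<j}$, the third condition has probability at most $p$. By successive conditioning and a union bound over sets of indices, the third case has probability at most $2^Np^{N/4}\le p^{N/8}$. The fourth case is symmetric. For each of the first two cases, \eqref{eq:decoupling} applied to indicators gives the bound $p^{N/8}+3N\sqrt\alpha$.

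Let $W_j=\sum_{i<j}Y_i$ and $W_j'=\sum_{i>j}Y_i$. Outside an event of probability at most $\rho$, there is a cut point and all the $W_j$ and $W_j'$ are at most $H$. If in addition $S_m\ge y$, then a cut point $j$ satisfies $W_j+W_j'\ge y-d\ge0$, and hence $|W_j|\le H$. There are at most $N(2H+2)\le4mH$ possible values of $(j,\lfloor W_j\rfloor)$. By \eqref{eq:mix}, there are therefore deterministic $j$ and $w$ such that the events
\[
L=L_j\cap\{W_j\ge w\},\qquad R=R_j\cap\{W_j'\ge y-d-1-w\}
\]
satisfy
\[
\p(S_m\ge y)-\rho\le4mH\bigl(\p(L)\p(R)+\alpha\bigr).
\]
Put $L'=L\cap\{Y_j\ge-d\}$ and $R'=R\cap\{Y_j\ge-d\}$. The definitions of $L_j$ and $R_j$ give $\p(L')\ge p\,\p(L)$ and $\p(R')\ge p\,\p(R)$.

Now translate $R$ and $R'$ by $n-m$, which does not change their probabilities. Let $A'$ be the $j$th cell and $D'$ its translate. The lengths of the $B_k$ again lie in $[k_-,n/K]$. On the event of Lemma \ref{lm:chain}, the sum over $[1,n]$ is at least $y+Kz-(K+4)d-1$, so that $S_n\ge y+\zeta$. This proves \eqref{eq:ins}.
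\end{proof}

If $X$ is $g$-dependent, then Lemma \ref{lm:decoupling}, Lemma \ref{lm:chain} and Proposition \ref{prop:insertion} hold with $\omega=\alpha=0$.

\section{Proof of Theorem \ref{tm:main}}\label{sec:proof}

We often omit the index of a sequence. All statements below remain valid when the index runs through an infinite set of integers, so we may freely pass to subsequences.

Under (A), the bound \eqref{eq:rough} holds for both $X$ and $-X$. Indeed, (A) gives it directly for $m^\beta\le x\le(1+2^\beta)m^\beta$. For larger $x$, let $k\ge m$ be the largest integer such that $(1+2^\beta)k^\beta\le x$. Writing $S_m=S_{m+k}-(S_{m+k}-S_m)$, we get
\[
\p(|S_m|\ge x)\le\p\bigl(|S_{m+k}|\ge(m+k)^\beta\bigr)+\p(|S_k|\ge k^\beta),
\]
and (A) applies to both terms. So we may use \eqref{eq:rough} in both cases.

The restrictions on $\beta$ allow us to fix exponents
\begin{equation}\label{eq:exponents}
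\frac{1-\ep}\gamma<b<b_1<b_2<b_3<\frac1\beta<1+\ep,\qquad\text{with $b+1-\ep<b_1$ under (B).}
\end{equation}
In particular, $b<2\ep$ under (B). The role of the tail of one summand will be played by
\[
\Pi(y)=\max\bigl\{\p(S_m\ge y)\ ;\ y^{b_1}\le m\le y^{b_3}\bigr\}.
\]
We shall show that (i), (ii) and (iii) are all equivalent to
\begin{equation}\label{eq:Pi}
\log\Pi(y)\sim-qy^{1-\ep}\qquad\text{as $y\to\infty$.}
\end{equation}

\subsection{The truncated Laplace transform}

When $\gamma$ is small, the gaps needed for decoupling are so long that the variance alone does not control the blocks. As in \cite{MPR}, we therefore use several scales. Identity \eqref{eq:average} avoids any estimate on the gaps, and the truncation level is lowered from one scale to the next.

\begin{prop}\label{prop:laplace}
Let $\lambda\to0$, $m$ and $y$ be positive sequences such that $\log m=\Theta(\log(1/\lambda))$ and $\limsup\lambda y^\ep<c_0$. Then
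\[
\log\E\bigl[e^{\lambda(S_m\wedge y)}\bigr]\le(1+o(1))\frac{\lambda^2\sigma^2m}2.
\]
\end{prop}

\begin{proof}
Increasing $y$, we may assume that $\lambda y^\ep=c$ for a constant $c<c_0$. Then $\lambda t\le ct^{1-\ep}$ for $0\le t\le y$. Call a term \emph{negligible} if it is $O(\lambda^k)$ for every $k$. Adding such a term to the expectation does not affect the claim.

Let $D=m^\beta\wedge y$, which is at least a positive power of $1/\lambda$. By \eqref{eq:rough},
\[
\E\bigl[e^{\lambda(S_m\wedge y)}\bigr]-\E\bigl[e^{\lambda(S_m\wedge D)}\bigr]=\int_D^y\lambda e^{\lambda t}\,\p(S_m>t)\,dt\le C_0\lambda\int_D^\infty e^{-(c_0-c)t^{1-\ep}}dt.
\]
This is negligible, so we may replace $y$ by $D$.

We prove the proposition for sequences such that $m\le\lambda^{-\nu}$, for larger and larger $\nu$. If $\nu<1/\beta$, then $\lambda D\to0$. The claim follows from (H2) and the inequality
\[
e^{\lambda(t\wedge D)}\le1+\lambda t+e^{\lambda D}\lambda^2t^2/2\qquad(t\in\R).
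\]

Fix $\theta\in(\beta b,1)$. Assume the result for some $\nu$, and let $m\le\lambda^{-\nu/\theta}$. We use \eqref{eq:average} with $n=m$, $g=\lceil D^b\rceil$ and $K=\lceil\log m\rceil$. By \eqref{eq:exponents},
\[
\lambda D\le cD^{1-\ep}=o(g^\gamma),\qquad(Kg)^\beta=o(D),\qquad Kg=o(m^\theta).
\]
Let $\lambda'=\lambda K/(K-1)$. By convexity, $e^{\lambda S_m}\le K^{-1}\sum_ke^{\lambda'T_k}$. Hence
\[
e^{\lambda(S_m\wedge D)}\le\frac1K\sum_{k=1}^K\psi(T_k),\qquad\text{where }\psi(t)=\min\bigl(e^{\lambda't},Ke^{\lambda D}\bigr).
\]
The function $\psi$ is nondecreasing, and both its supremum and its Lipschitz constant are at most $e^{o(g^\gamma)}$. So \eqref{eq:blocks} shows that $\E[\psi(T_k)]$ exceeds $\E[\psi(T_k^*)]$ by at most a negligible term. Write $T_k^*=\sum_jY_j$, where the $Y_j$ are the independent block sums. Then
\[
\E[\psi(T_k^*)]\le\prod_j\E\bigl[e^{\lambda'(Y_j\wedge D)}\bigr]+Ke^{\lambda D}\sum_j\p(Y_j>D).
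\]
By \eqref{eq:rough}, the last term is at most $C_0Km\,e^{-(c_0-c)D^{1-\ep}}$, which is negligible. The block lengths lie between $g$ and $Kg=o(\lambda^{-\nu})$, and $\limsup\lambda'D^\ep<c_0$. The induction hypothesis applies to every sequence of such lengths, and hence uniformly over the blocks. The product is therefore at most $\exp((1+o(1))\lambda^2\sigma^2m/2)$, uniformly in $k$. This proves the result for $\nu/\theta$. Any given exponent is reached in finitely many steps.
\end{proof}

Let $m\to\infty$ and $x\gg m^{1/2}$, with $\log x=O(\log m)$. Proposition \ref{prop:laplace} with $y=x$ and $\lambda=\min(x/(\sigma^2m),\,c_0x^{-\ep}/2)$ yields
\begin{equation}\label{eq:bernstein}
\log\p(S_m\ge x)\le-(1+o(1))\min\Bigl(\frac{x^2}{2\sigma^2m},\ \frac{c_0}4x^{1-\ep}\Bigr).
\end{equation}
Under (A), the same bound holds for $-S_m$.

\subsection{The Gaussian range}

We now choose the parameters of Proposition \ref{prop:insertion} so that the inserted stretch has a given slope $\mu$. Fix $\delta\in(0,1)$. Then fix $T$ so large that $\delta T\ge2\sigma^2\log2$, $e^{-T/(2\sigma^2)}\le2^{-8}$, and
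\[
\p\bigl(\mathcal N(0,\sigma^2)\ge(1+\delta)\sqrt T\bigr)>e^{-(1+3\delta)T/(2\sigma^2)}.
\]
Given sequences $\mu\to0$, $g\to\infty$ and $\ell$, with $g=o(\ell)$ and $\mu^2\ell\ge T$, put
\begin{equation}\label{eq:param}
z=(1+\delta)\mu\ell,\qquad d=\frac{\delta\mu\ell}2,\qquad p=\exp\Bigl(-(1+3\delta)\frac{\mu^2\ell}{2\sigma^2}\Bigr).
\end{equation}
Call $\ell$ \emph{suitable} if the first inequality in \eqref{eq:hypins} holds eventually and if, for every sequence $k\sim\ell$, eventually $\p(S_k\ge z)\ge p$.

Suppose that $\ell$ is suitable, that $\ell=o(n)$ and that $g\le m=o(n)$. Then Proposition \ref{prop:insertion} applies with $K=\lfloor n/\ell\rfloor$, and eventually
\begin{equation}\label{eq:gain}
\zeta\ge\mu n\qquad\text{and}\qquad(p/2)^{K+2}\ge\exp\Bigl(-(1+5\delta)\frac{\mu^2n}{2\sigma^2}\Bigr).
\end{equation}

\begin{lm}\label{lm:suitable}
\textup{(a)} If $\mu^2g\to0$, then $\ell=\lceil T/\mu^2\rceil$ is suitable.

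\textup{(b)} Assume \textup{(A)}. Suppose that $g=o(\ell)$, $\log\ell=O(\log g)$, $\mu^2\ell\to\infty$ and $\mu^{1+\ep}\ell^\ep\to0$. Suppose also that $\log\p(S_k\ge z)\sim-z^2/(2\sigma^2k)$ for every sequence $k\sim\ell$. Then $\ell$ is suitable.
\end{lm}

\begin{proof}
In case (a), $p$ has a positive limit. The bound on $\p(S_k\ge z)$ follows from the central limit theorem and the choice of $T$. For $k\le2g$, Chebyshev's inequality gives $\p(|S_k|>d-1)=O(\mu^2g)$, which tends to $0$.

In case (b), the bound on $\p(S_k\ge z)$ follows from $(1+\delta)^2<1+3\delta$. Both $d^2/g$ and $d^{1-\ep}$ are of larger order than $\mu^2\ell$. So \eqref{eq:bernstein}, applied to $S_k$ and $-S_k$, gives the first inequality in \eqref{eq:hypins}.
\end{proof}

\begin{lm}\label{lm:gauss}
If $n^{1/2}\ll x\ll n^{1/(1+\ep)}$, then $\log\p(S_n\ge x)\sim-x^2/(2\sigma^2n)$.
\end{lm}

\begin{proof}
The upper bound is \eqref{eq:bernstein}. For the lower bound, let $\mu=x/n$ and $m=g=\lceil n^{b/(1+\ep)}\rceil$. Then $\mu=o(n^{-\ep/(1+\ep)})$ and $\mu^2n=o(g^\gamma)$. By \eqref{eq:ins0} and \eqref{eq:gain}, it suffices to find, for each $\delta$, a suitable length $\ell=o(n)$.

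If $\mu^2g\to0$, Lemma \ref{lm:suitable}(a) provides one. This is always the case under (B), since $b<2\ep$.

Under (A), fix $\theta\in(b/(1+\ep),1)$. We prove by induction on $j\ge1$ that the lemma holds for sequences such that eventually $\mu^2n^{\theta^j}\le1$. This covers all sequences once $\theta^j\le2\ep/(1+\ep)$. For $j=1$, we have $\mu^2g\to0$. Assume the result for $j$, and let $\mu^2n^{\theta^{j+1}}\le1$. Passing to subsequences, we only have to treat the case $\liminf\mu^2g>0$. Take $\ell=\lceil g\log n\rceil=o(n^\theta)$. Then
\[
\mu^2\ell\to\infty,\qquad\mu^{1+\ep}\ell^\ep\to0,\qquad\mu^2\ell^{\theta^j}\to0.
\]
The induction hypothesis therefore applies to $\p(S_k\ge z)$ for $k\sim\ell$, and $\ell$ is suitable by Lemma \ref{lm:suitable}(b).
\end{proof}

\subsection{Two bounds at the transition and beyond}

In this subsection, $x=x_n$ satisfies
\begin{equation}\label{eq:regime}
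x=O(n^\beta)\qquad\text{and}\qquad x^{1+\ep}/n\to\kappa\in(0,\infty].
\end{equation}
We write $v=x^{1-\ep}$, and we use the conventions $\infty\cdot0=0$ and $1/\infty=0$. Powers of $n$ and $x$ are $e^{o(v)}$.

\begin{lm}[Upper bound]\label{lm:upper}
Let $h\colon[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing, with $h(0)=0$. Assume that, for all $s\in(0,1]$ and all sequences $m=\Theta(x^{b_2})$,
\[
\limsup\frac1v\log\p(S_m\ge sx)\le-h(s).
\]
Then
\[
\limsup\frac1v\log\p(S_n\ge x)\le-\inf_{0\le s\le1}\Bigl\{h(s)+\frac{\kappa(1-s)^2}{2\sigma^2}\Bigr\}.
\]
\end{lm}

\begin{proof}
Fix $K\ge3$, $\eta\in(0,1)$ and $M>0$. Let $g=\lceil x^{b_2}\rceil$, so that $g=o(n)$ and $v=o(g^\gamma)$. By \eqref{eq:average} and \eqref{eq:blocks}, it suffices to bound $\p(\sum_jY_j\ge(1-2/K)x)$, where the $Y_j$ are independent block sums with lengths in $[g,Kg]$ and total length at most $n$.

Let $B=\{j\ ;\ Y_j>\eta x\}$. By \eqref{eq:rough},
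\[
\p(|B|\ge r)\le\bigl(nC_0e^{-c_0\eta^{1-\ep}v}\bigr)^r\le e^{-Mv}
\]
eventually, if the integer $r$ is large enough. For $j\in B$, let $s_j$ be the largest multiple of $1/(rK)$ that does not exceed $\min(Y_j/x,1)$. When $|B|<r$, the pair $(B,(s_j)_{j\in B})$ takes $e^{o(v)}$ values.

Fix one such value, and put $s=\min(1,\sum_{j\in B}s_j)$ and $t=(1-3/K-s)_+$. Since $h$ is concave and nondecreasing, $\sum_{j\in B}h(s_j)\ge h(s)$. Thus
\[
\p(Y_j\ge s_jx\text{ for all }j\in B)\le e^{-(h(s)+o(1))v}.
\]
If $t>0$, the event under study also implies $\sum_{j\notin B}(Y_j\wedge\eta x)\ge tx$, which is independent of the previous event. For $0<u<c_0\eta^{-\ep}$, Proposition \ref{prop:laplace} with $\lambda=ux^{-\ep}$ bounds its probability by
\[
\exp\Bigl(-v\Bigl(ut-\frac{u^2\sigma^2}{2\kappa}+o(1)\Bigr)\Bigr).
\]
Let $\Psi_\eta(t)$ be the supremum of $ut-u^2\sigma^2/(2\kappa)$ over these values of $u$. Since $s$ takes finitely many values, we obtain
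\[
\limsup\frac1v\log\p(S_n\ge x)\le-\min\Bigl(M,\ \inf_{0\le s\le1}\bigl\{h(s)+\Psi_\eta\bigl((1-3/K-s)_+\bigr)\bigr\}\Bigr).
\]
Let $M\to\infty$ and $K\to\infty$. If $\kappa<\infty$, then $\Psi_\eta(t)=\kappa t^2/(2\sigma^2)$ on $[0,1]$ for small $\eta$. If $\kappa=\infty$, then $\Psi_\eta(t)=c_0\eta^{-\ep}t$, and the infimum tends to $h(1)$ as $\eta\to0$.
\end{proof}

\begin{lm}[Lower bound]\label{lm:lower}
Let $y/x\to s\in(0,\infty)\setminus\{1\}$, and assume that $\liminf v^{-1}\log\Pi(y)\ge-a$ for some finite $a$. Then
\[
\liminf\frac1v\log\p(S_n\ge x)\ge-a-\frac{\kappa(1-s)_+^2}{2\sigma^2}.
\]
\end{lm}

\begin{proof}
Let $m\in[y^{b_1},y^{b_3}]$ attain the maximum in $\Pi(y)$. Let $g=\lceil x^b\rceil$ and $H=x\log x$. Then $g=o(m)$, $m=o(n)$ and $v=o(g^\gamma)$. We apply \eqref{eq:ins}, with the remaining parameters chosen as follows.

\emph{Case $s>1$.} Take $K=1$, $d=(s-1)x/10$ and $z=-d$, so that eventually $y+\zeta\ge x$. Take $p=e^{-v/\log x}$ under (A), and $p=2^{-8}$ under (B). The first condition in \eqref{eq:hypins} follows from the two-sided form of \eqref{eq:rough} under (A), and from Chebyshev's inequality under (B). The second condition follows from Chebyshev's inequality, since $n=o(x^2)$. Here $(p/2)^{K+2}=e^{-o(v)}$.

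\emph{Case $s<1$.} We may assume that $\kappa<\infty$. Let $\mu=(x-y)/n$, which is of order $x^{-\ep}$, and fix $\delta\in(0,1)$. Under (A), the length $\ell=\lceil n/\log n\rceil$ is suitable by Lemmas \ref{lm:suitable}(b) and \ref{lm:gauss}. Under (B), we have $\mu^2g\to0$, and $\ell=\lceil T/\mu^2\rceil$ is suitable. Take the parameters \eqref{eq:param} and $K=\lfloor n/\ell\rfloor$. By \eqref{eq:gain}, eventually $y+\zeta\ge x$, and
\[
\liminf\frac1v\log\bigl((p/2)^{K+2}\bigr)\ge-(1+5\delta)\frac{\kappa(1-s)^2}{2\sigma^2}.
\]

It remains to check, in both cases, that $\rho+\alpha=O(e^{-Mv})$ for every $M$. The terms containing $\alpha$ are controlled by $v=o(g^\gamma)$. The term containing $H$ is controlled by \eqref{eq:rough}. Finally, $(m/g)\log(1/p)\gg v$. Indeed, under (A), $m/g$ is at least a positive power of $x$, while $\log(1/p)$ is of order $v/\log x$. Under (B), we have $m/g\gg v$ by \eqref{eq:exponents}, and $p\le2^{-8}$. The lemma now follows from \eqref{eq:ins}, letting $\delta\to0$ in the second case.
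\end{proof}

\subsection{Conclusion}

For $\kappa\in(0,\infty]$, let
\[
\Phi(\kappa)=\inf_{0\le s\le1}\Bigl\{qs^{1-\ep}+\frac{\kappa(1-s)^2}{2\sigma^2}\Bigr\}.
\]
This function is continuous and nondecreasing on $(0,\infty]$, with $\Phi(\infty)=q$ and $\Phi(C^{1+\ep})=C^{1+\ep}J(C)$. The infimum in (iii) equals $x^{1-\ep}\Phi(x^{1+\ep}/n)$. Hence (iii) implies (i) and (ii).

\medskip

\emph{Proof that \eqref{eq:Pi} implies \textup{(iii)}.} Passing to a subsequence, we assume that $x^{1+\ep}/n\to\kappa\in[0,\infty]$. If $\kappa=0$, then eventually $qy^{1-\ep}\ge xy/(\sigma^2n)$ for all $y\in[0,x]$. The infimum in (iii) is then $x^2/(2\sigma^2n)$, and Lemma \ref{lm:gauss} applies.

Let $\kappa>0$. If $m=\Theta(x^{b_2})$ and $y=\Theta(x)$, then eventually
\begin{equation}\label{eq:compare}
\p(S_m\ge y)\le\Pi(y).
\end{equation}
So Lemma \ref{lm:upper} applies with $h(s)=qs^{1-\ep}$ and gives the upper bound $-\Phi(\kappa)$. Lemma \ref{lm:lower} with $y=sx$ and $a=qs^{1-\ep}$, optimized over $s\ne1$, gives the same lower bound.

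\medskip

\emph{Proof that \textup{(i)} or \textup{(ii)} implies \eqref{eq:Pi}.} Under either assumption there are arbitrarily large $\kappa\in(0,\infty]$ with the following property: some sequence $x_n$ satisfies \eqref{eq:regime}, $x_{n+1}/x_n\to1$, and
\[
x_n^{-(1-\ep)}\log\p(S_n\ge x_n)\to-\Phi(\kappa).
\]
Given $y_k\to\infty$ and $s>0$, we can then choose $n_k\to\infty$ such that $y_k/x_{n_k}\to s$.

Suppose that $\log\Pi(y_k)\ge-ay_k^{1-\ep}$ along some sequence $y_k\to\infty$. Lemma \ref{lm:lower} with $s>1$ gives $\Phi(\kappa)\le as^{1-\ep}$. Letting $s\to1$ and $\kappa\to\infty$, we get $a\ge q$. Therefore
\begin{equation}\label{eq:Piupper}
\limsup_{y\to\infty}y^{-(1-\ep)}\log\Pi(y)\le-q.
\end{equation}

Suppose next that $\log\Pi(y_k)\le-ay_k^{1-\ep}$ along some sequence $y_k\to\infty$, with $a>q$. Choose $s_0<1$ such that $as_0^{1-\ep}>q$, and $n_k$ such that $y_k/x_{n_k}\to s_0$. Let
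\[
q'=\min\bigl(qs_0^{-\ep},\,as_0^{1-\ep}\bigr)>q.
\]
Along $(n_k)$, the assumption of Lemma \ref{lm:upper} holds with $h(s)=q's$. For $s\le s_0$, this follows from \eqref{eq:compare}, \eqref{eq:Piupper} and $qs^{1-\ep}\ge q's$. For $s>s_0$, it follows from $\p(S_m\ge sx_{n_k})\le\p(S_m\ge y_k)\le\Pi(y_k)$. We deduce that
\[
q\ge\Phi(\kappa)\ge\inf_{0\le s\le1}\Bigl\{q's+\frac{\kappa(1-s)^2}{2\sigma^2}\Bigr\}\ge q'-\frac{q'^2\sigma^2}{2\kappa}.
\]
This is false for large $\kappa$. Hence \eqref{eq:Pi} holds, and Theorem \ref{tm:main} is proved. \qed

\section{Proofs of Theorems \ref{tm:sharp}, \ref{tm:approx} and \ref{tm:doubling}}\label{sec:other}

\subsection{Optimality}

We add long and low plateaus to an i.i.d.\ sequence. Let $(\xi_j)$, $(e_j)$ and $(\tau_j)$ be independent i.i.d.\ sequences indexed by $\Z$. The $\xi_j$ are symmetric, with $\p(|\xi_j|>x)=e^{-x^{1-\ep}}$. The $e_j$ are uniform signs. The $\tau_j$ take values in $\{0\}\cup\{k_0,k_0+1,\dots\}$, with $\p(\tau_j\ge k)=e^{-k^{\gamma_0}}$ for $k\ge k_0$. Choose $C$ so large that
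\begin{equation}\label{eq:choiceC}
\inf_{0\le y\le C}\Bigl\{y^{1-\ep}+\frac{(C-y)^2}{2(\E[\xi_0^2]+1)}\Bigr\}>1,
\end{equation}
and then $k_0$ so large that $C^2\E[\tau_0^2]\le1$. Define
\[
X_i=\xi_i+C\sum_{j\ ;\ j\le i<j+\tau_j}e_j\,\tau_j^{-\ep/(1+\ep)}.
\]

Deleting the terms with $j\le0$ makes $(X_i)_{i\ge k}$ independent of $(X_i)_{i\le0}$. It changes $(X_i)_{i\ge k}$ with probability at most $\sum_{l\ge k}\p(\tau_0>l)$. This gives the announced mixing rate.

We have $S_n=\sum_{i=1}^n\xi_i+\sum_{j\le n}Z_j$, where the contributions $Z_j$ of the plateaus are independent and symmetric, and
\[
|Z_j|\le C(\tau_j\wedge n)^{1/(1+\ep)}\ind_{\tau_j>-j}\le Cn^{\ep/(1+\ep)}\tau_j^{\gamma_0}.
\]
The difference between $\sum_{j\le n}Z_j$ and $C\sum_{j=1}^ne_j\tau_j^{1/(1+\ep)}$ involves only the plateaus that cross an end of $[1,n]$, so it is bounded in $L^2$. Hence (H2) holds, with $0<\sigma^2\le\E[\xi_0^2]+1$.

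Let $x\gg n^{1/(1+\ep)}$, $M>0$ and $\lambda=Mx^{-\ep}$. For large $n$, we have $\lambda|Z_j|\le\tau_j^{\gamma_0}/2$ for all $j$. Therefore
\[
\log\E\Bigl[e^{\pm\lambda\sum_jZ_j}\Bigr]\le\lambda^2C^2\sum_{j\le n}\E\bigl[\tau_0^2e^{\tau_0^{\gamma_0}/2}\ind_{\tau_0>-j}\bigr]=O(n\lambda^2)=o(x^{1-\ep}).
\]
Since $M$ is arbitrary, $x^{-(1-\ep)}\log\p(|\sum_jZ_j|\ge\delta x)\to-\infty$ for every $\delta>0$. On the other hand, $\log\p(\sum_{i=1}^n\xi_i\ge x)\sim-x^{1-\ep}$ for every sequence $x\gg n^{1/(1+\ep)}$, by \cite[Theorem 2]{BKLP}. It follows that $\log\p(\pm S_n\ge x)\sim-x^{1-\ep}$.

Finally, $Z_1=Cn^{1/(1+\ep)}$ on the event $\{\tau_1=n,\ e_1=1\}$. The variable $S_n-Z_1$ is symmetric and independent of this event. Hence
\[
\p\bigl(S_n\ge Cn^{1/(1+\ep)}\bigr)\ge\tfrac14\,\p(\tau_1=n)=e^{-(1+o(1))n^{\gamma_0}}.
\]
Formula \eqref{eq:transition} with $q=1$ would give $e^{-(C^2J(C)+o(1))n^{\gamma_0}}$, and $C^2J(C)>1$ by \eqref{eq:choiceC}. This proves Theorem \ref{tm:sharp}. \qed

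\subsection{Approximable sequences}\label{sec:approx}

\emph{Standing assumptions.} This step uses \eqref{eq:approx} only for the $L^2$ norm. Replacing $X$ by $X^{(k)}$ makes the covariance in (H1) vanish, and changes it by at most $4n\E|X_0-X_0^{(k)}|$. So (H1) holds. Let $S_n^{(r)}$ denote the partial sums of $X^{(r)}$. The sequence $\Delta^{(j)}=X^{(j)}-X^{(j-1)}$ is centered and $j$-dependent, whence
\[
\|S_n-S_n^{(r)}\|_{L^2}\le\sqrt n\sum_{j>r}\sqrt{2j+1}\,\|\Delta_0^{(j)}\|_{L^2}.
\]
The series tends to $0$ as $r\to\infty$. Together with the central limit theorem for stationary $r$-dependent sequences with finite variance, this gives the existence of $\sigma^2$, and (H2) when $\sigma^2>0$.

\medskip

\emph{Rough bounds.} Fix $\beta$ in the interval of (A). Split the sum of $\Delta^{(j)}$ into $j+1$ sums of independent variables. Applying Lemma \ref{lm:indep} to both tails of each sum and integrating, we get
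\[
\Bigl\|\sum_{i=1}^k\Delta_i^{(j)}\Bigr\|_{L^u}\le C'(j+1)\|\Delta_0^{(j)}\|_*\bigl(k^\beta+u^{1/(1-\ep)}\bigr)\qquad(k\ge1,\ u\ge2),
\]
where $C'$ depends only on $\ep$ and $\beta$. Summing over $j>r$ gives
\begin{equation}\label{eq:moments}
\|S_k-S_k^{(r)}\|_{L^u}\le\eta_r\bigl(k^\beta+u^{1/(1-\ep)}\bigr),\qquad\text{with }\eta_r\to0.
\end{equation}
Use this with $r=0$, with a slightly smaller exponent in place of $\beta$, and with $u$ a small multiple of $x^{1-\ep}$. Markov's inequality then gives \eqref{eq:rough} for $X$ and $-X$. Thus (A) holds and $q>0$. In the same way, each $X^{(r)}$ satisfies the two-sided form of \eqref{eq:rough}.

Let $M=q+2$ and let $\delta>0$ be small. By \eqref{eq:moments} with $u=Mx^{1-\ep}$, we can fix $r\ge1$ such that
\begin{equation}\label{eq:good}
\p\bigl(|S_k-S_k^{(r)}|\ge\delta x\bigr)\le e^{-Mx^{1-\ep}}\qquad\text{for all $k\ge1$ and $x\ge k^\beta$.}
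\end{equation}
It remains to prove (i). From now on, $x=n^\beta$ and $v=x^{1-\ep}$.

\medskip

\emph{Upper bound.} Fix $K\ge2$, and fix $g\ge r$ such that $q_k\ge q-\delta$ for all $k\ge g$. Apply \eqref{eq:average} to $X^{(r)}$. Each $T_k$ is a sum of at most $n$ independent block sums, which have finitely many laws. By \eqref{eq:good}, Lemma \ref{lm:indep} applies to them with $B=O(n)$ and any $a<(q-\delta)(1-\delta)^{1-\ep}$. Using \eqref{eq:good} once more, we obtain
\[
\limsup\frac1v\log\p(S_n\ge x)\le-(q-\delta)\bigl((1-\delta)^2(1-1/K)\bigr)^{1-\ep}.
\]

\emph{Lower bound.} Apply \eqref{eq:ins} to $X^{(r)}$, with $\alpha=0$ and
\[
g=r,\quad K=1,\quad d=\delta x,\quad z=-d,\quad y=(1+8\delta)x,\quad H=x\log x,\quad p=e^{-\eta v}.
\]
For $\eta\in(0,\delta)$ small enough, \eqref{eq:hypins} holds eventually. Now fix $m$ such that $q_m\le q+\delta$ and $\eta\lfloor m/r\rfloor/8\ge M$. Then $\rho=O(e^{-Mv})$, and eventually $y+\zeta\ge(1+\delta)x$. By \eqref{eq:good},
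\[
\p(S_m^{(r)}\ge y)\ge\p\bigl(S_m\ge(1+9\delta)x\bigr)-e^{-Mv}.
\]
For small $\delta$, \eqref{eq:ins} and \eqref{eq:good} therefore give
\[
\liminf\frac1v\log\p(S_n\ge x)\ge-(q+\delta)(1+9\delta)^{1-\ep}-3\delta.
\]
Letting $K\to\infty$ in the upper bound and $\delta\to0$ in both bounds proves (i). Theorem \ref{tm:approx} now follows from Theorem \ref{tm:main}. \qed

\subsection{The doubling map}

Let $f(u)=|\log u|^s$ and $U_i=2^{i-1}U\bmod1$. The binary digits of $U_i$ are $\xi_i,\xi_{i+1},\dots$, where the $\xi_i$ are i.i.d.\ fair bits, which we may index by $\Z$. Put $X_i^{(r)}=\E[X_i\mid\xi_i,\dots,\xi_{i+r-1}]$. Since $f$ is decreasing,
\[
\|X_1-X_1^{(r)}\|_{L^2}^2\le\int_0^{2^{-r}}f(u)^2\,du+2^{-r}f(2^{-r})^2,
\]
which decays exponentially. The first step of Section \ref{sec:approx} gives (H1) with $\gamma=1$, the existence of $\sigma^2$, and the central limit theorem. The $X_i$ are nonincreasing functions of the digits, so their covariances are nonnegative by Harris's inequality. Hence $\sigma^2\ge\E[X_1^2]>0$. We now check (A) and (i) with $\beta=1$.

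The function $f_k=f\ind_{[2^{-k},1)}$ is a uniform limit of functions of finitely many digits. By Hoeffding's inequality for bounded finitely dependent variables \cite{Hoeffding}, the probability
\[
\p\Bigl(\Bigl|\sum_{i=1}^nf_k(U_i)-n\E[f_k(U)]\Bigr|\ge\delta n\Bigr)
\]
decays exponentially in $n$, for all $k$ and $\delta>0$. Since $f\ge f_k$ and $\E[f_k(U)]\to\E[f(U)]$, the probability $\p(S_n\le-n)$ also decays exponentially.

For the right tail, cut the digits $\xi_1,\xi_2,\dots$ after each $1$. Let $\tau_j$ be the number of zeros in the $j$th piece. The $\tau_j$ are i.i.d., with $\p(\tau_j\ge l)=2^{-l}$. If $U_i$ has exactly $l$ leading zeros, then $(l\log2)^s\le f(U_i)\le((l+1)\log2)^s$. Therefore
\[
\sum_{i=1}^n(f-f_k)(U_i)\le\sum_{j=1}^nZ_j,\qquad\text{where }Z_j=\ind_{\tau_j\ge k}\sum_{l=1}^{\tau_j+1}(l\log2)^s.
\]
Since $\sum_{l\le L}(l\log2)^s\sim(\log2)^sL^{s+1}/(s+1)$, we have $\log\p(Z_1\ge x)\sim-qx^{1-\ep}$, with the values of $q$ and $\ep$ given in the theorem. For $k$ large, $\E[Z_1]\le\delta$. Lemma \ref{lm:indep} then gives
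\[
\limsup n^{-(1-\ep)}\log\p(S_n\ge n)\le-q(1-2\delta)^{1-\ep}.
\]

Conversely, let $L$ be the least integer such that $\sum_{l\le L}(l\log2)^s-L\,\Gamma(s+1)\ge n$. Then $L\log2\sim qn^{1-\ep}$. The event $\{\xi_1=\dots=\xi_L=0\}$ implies $S_L\ge n$, and it is independent of $S_n-S_L$. Hence
\[
\p(S_n\ge n)\ge2^{-L}\,\p(S_{n-L}\ge0)=e^{-(q+o(1))n^{1-\ep}}.
\]
So (A) and (i) hold, and Theorem \ref{tm:doubling} follows from Theorem \ref{tm:main}. \qed

\end{document}
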